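# Unimodal Bandits on a Hidden Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise-stationary bandits whose expected reward is always unimodal on the same tree, which the learner is never shown. There are $m$ arms, $k$ stationary segments and $T$ rounds. The tree has maximal degree $d$, and the rewards of neighbors differ by at least $D$. For many arms and long horizons, we prove that the minimax regret is
$$\Theta\Big(\sqrt{T\,\min\{mk,\; m^2+dk/D\}}\Big),$$
with universal constants. Thus the hidden tree is worthless during the first $m$ changes, a long run of further changes is free, and after that it is as valuable as a known tree. We also show that, up to logarithmic factors, hiding the tree costs nothing at any horizon once $dk\ge m^2$, even if no segment is long enough to try every arm.

## 1. Introduction

Unimodality lets a learner check an arm against a few neighbors rather than against all other arms. Yu & Mannor (2011) use this to search a tree of arms and, on an interval, to notice change-points. Both uses presuppose that the neighbors are known. In voting theory, however, the axis behind single-peaked preferences is often latent. We ask what unimodality is worth when the graph is hidden.

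For a single reward function the assumption looks empty, since any function with distinct values is unimodal on the path that sorts the arms. With change-points, one tree must serve many functions, and there is something to learn. The difficulty is that a change may leave the reward of the current arm intact. The evidence for a missing edge then lies in exactly the changes that the learner is slow to notice.

Our first contribution is the minimax regret for long horizons, up to universal constants. It has three regimes.

| Number of segments | Regret | Interpretation |
|---|---|---|
| $k\le m$ | $\sqrt{mkT}$ | same as without structure |
| $m\le k\le m^2D/d$ | $m\sqrt T$ | independent of $k$ |
| $k\ge m^2D/d$ | $\sqrt{dkT/D}$ | same as with the tree disclosed |

The algorithm that attains these rates knows neither $k$ nor $d$.

Our second contribution concerns changes so frequent that the learner cannot afford to examine all arms after each one. We give an algorithm that learns to imitate binary search on the hidden tree. At every horizon, its regret is
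$$\tilde O\Big(\sqrt{T(m^2+dk)/D}+(m^2+dk)/D^2\Big).$$
The diameter does not appear, and $k$ is never multiplied by a power of $m$. Neither algorithm reconstructs the tree, which need not be identifiable.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents a comparison routine on which both algorithms rest. Sections 5 and 6 treat rare and frequent change-points. Section 7 proves the lower bounds, and Section 8 lists what remains open.

## 2. Related Works

We take our assumptions on trees from Yu & Mannor (2011), whose change-point result is an $O(k\sqrt T\log T)$ bound on a known interval. Combes & Proutiere (2014) obtain the asymptotically optimal stationary regret on graphs and also treat slow drift; see also (Paladino et al., 2017; Saber et al., 2021). These algorithms all take the graph as input. In the stationary ranking problem of Gauthier et al. (2021), the graph belongs to a known parametric family.

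Unknown axes and trees are a classical topic in social choice (Trick, 1989; Conitzer, 2009). Ben-Porat et al. (2025) study a stationary matching bandit with an unknown axis. There, single-peakedness brings a computational gain, whereas our gain is statistical.

For piecewise-stationary bandits without a graph, the benchmark is the $O(\sqrt{mkT\log T})$ bound of Auer et al. (2019). Refinements count fewer changes but retain the factor $m$ (Suk & Kpotufe, 2022; Abbasi-Yadkori et al., 2023). Closest to our aim is the work on long-term memory (Bousquet & Warmuth, 2002; Zheng et al., 2019), and especially that of Azizi et al. (2022). They improve on $\sqrt{mkT}$ when a small unknown set contains an optimal arm of every segment, using hitting sets and online subset selection (Streeter & Golovin, 2008). In our model every arm may be optimal at some time, so no such set need exist.

Several of our ingredients are borrowed. The comparison routine is a truncated sequential test (Wald, 1947). The weight updates descend from Winnow (Littlestone, 1988), online set cover (Alon et al., 2009) and Soft-Bayes (Orseau et al., 2017). We tune exploration from observed quantities, as in (Auer et al., 2002). The shortcuts of Section 6 are the centroid labels used for distance labeling (Peleg, 2000). The lower bound hides a change in a poorly explored window, following Garivier & Moulines (2008).

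## 3. Hidden Unimodality: Example and Assumptions

Consider a retailer with a catalog of $m$ offers. Profit is single-peaked along attributes that customers perceive, such as style and quality. The retailer knows the offers only by their catalog numbers. Fashion moves the peak from time to time, but the attributes stay the same.

Formally, the arms form a set $\mathcal V$ of size $m\ge2$, and the horizon is $T\ge 2$. Expected reward functions $f_1,\dots,f_T:\mathcal V\to[0,1]$ are fixed in advance. This sequence is constant on each of at most $k$ intervals of time, called *segments*. Playing $x_t$ yields a reward in $[0,1]$ with conditional mean $f_t(x_t)$. By rounding it at random, we may take the reward to be Bernoulli.

**Assumption 3.1 (Hidden tree).** There is a tree $\mathcal G$ on $\mathcal V$, of maximal degree at most $d$, such that along every path each $f_t$ first increases strictly and then decreases strictly. Either part may be empty.

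**Assumption 3.2 (Separation).** For all $t$ and all neighbors $u,v$ in $\mathcal G$, we have $|f_t(u)-f_t(v)|\ge D>0$.

Together, these say that each $f_t$ has a unique optimal arm and drops by at least $D$ along every edge leading away from it. In particular,
$$\text{every suboptimal arm has a neighbor that is better by at least } D.\tag{1}$$
The learner knows $m$, $D$ and $T$. It is told neither $\mathcal G$ nor the change-points. We assume nothing about the sizes of the changes or the lengths of the segments.

### 3.1. The Notion of Regret

We use the non-stationary regret
$$L_T=\sum_{t=1}^T\Big(\max_{v}f_t(v)-\mathbb E f_t(x_t)\Big).$$
Let $L_T^*$ be its minimax value over all trees and sequences satisfying the assumptions, and let
$$C=\min\{mk,\;m^2+dk/D\}.$$
When the current function $f$ is understood, we write $\Delta(v)=\max f-f(v)$. Constants in $O$, $\Omega$ and $\Theta$ are universal, and a tilde hides powers of $\log(mT)$.

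## 4. Comparing Two Arms

Both algorithms keep an *incumbent* arm $y$ and occasionally test a *challenger* $u$ against it. Time is cut into blocks of
$$n=2\lceil 512D^{-2}\log T\rceil$$
rounds. Whatever is unfinished after the last complete block is abandoned, and the incumbent is played. A block is *clean* if it is complete and lies in one segment. At most $k$ blocks are not clean. We assume $T\ge n$, since otherwise our upper bounds are trivial.

> **Algorithm 1: Duel$(y,u,b)$**
>
> **Input:** incumbent $y$, challenger $u$, integer allowance $b\ge1$.
> 1. Play the pair $(u,y)$ up to $n/2$ times. Let $S$ be the running sum of the reward of $u$ minus the reward of $y$.
> 2. If $S$ reaches $-b$, then $u$ loses. Play $y$ for the rest of the block.
> 3. Otherwise, $u$ wins if $S\ge nD/16$ at the end, and loses if not.

**Lemma 4.1.** *Consider a duel in a clean block. Let $a=f(u)-f(y)$, and let $\pi$ be the probability that $u$ wins.*

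1. *The expected regret in the block is at most $n\Delta(y)+b$.*
2. *For fixed $f(y)$ and $b$, the probability $\pi$ is a nondecreasing function of $f(u)$.*
3. *If $a\le0$, then $\pi\le T^{-4}$.*
4. *If $a\ge D/4$, then $\pi\ge a/2$. If also $b\ge4/D$, then $\pi\ge1/2$.*

*Proof.* If $\tau$ pairs are played, the regret is $n\Delta(y)-a\tau$. Wald's identity gives $a\,\mathbb E\tau=\mathbb ES_\tau\ge-b$, which proves part 1. Part 2 follows by coupling the Bernoulli rewards of $u$ monotonically.

Extend $S$ to an infinite random walk. By Hoeffding's inequality, $S_{n/2}$ deviates from its mean $an/2$ by $nD/16$ or more in a given direction with probability at most $e^{-nD^2/256}\le T^{-4}$. This proves part 3.

The walk steps up with probability $\alpha=f(u)(1-f(y))$ and down with probability $\alpha-a$. For $a>0$, it ever reaches $-b$ with probability $(1-a/\alpha)^b\le(1-a)^b$. Hence $\pi\ge1-(1-a)^b-T^{-4}$ when $a\ge D/4$. Part 4 follows because $T^{-4}\le D/8$. ∎

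*Remark 1.* With $b=1$, a duel costs at most one unit of extra regret and is won with probability at least half the challenger's advantage. One test therefore covers changes of all sizes.

If one arm is played throughout a clean block, Hoeffding's inequality shows that its sample mean errs by more than $D/8$ with probability at most $T^{-4}$. Let $\mathcal E$ be the event that no clean block produces such an error or a win by a challenger with $a\le0$. Then $\Pr(\mathcal E^c)\le T^{-3}$.

## 5. Rare Change-points

### 5.1. Learning Which Arms to Watch

Each arm $v$ has a *watch list*, a distribution from which challengers are drawn while $v$ is the incumbent. Whenever $v$ is overtaken, we measure the set $W$ of arms that clearly beat it. By (1), this set contains a neighbor of $v$, but we do not know which element that is. The following routine assigns to $W$ a price, reflecting how hard it was to notice, and moves weight toward it. The variable $\sigma$ is a guess for the degree of $v$.

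> **Algorithm 2: Watch List**
>
> **Initialization:** $p$ uniform on $\mathcal V$, $\sigma=1$, $B=0$. On receiving a set $W$:
> 1. Report the price $c=\min\{m,\,1/(Dp(W))\}$, with $c=m$ if $W$ is empty.
> 2. (Update.) If $0<p(W)<1/(15\sigma)$, set $p:=(1-\frac1{2\sigma})p+\frac1{2\sigma}p(\cdot\mid W)$ and $B:=B+c$.
> 3. (Restart.) If $B>8\sigma m$, double $\sigma$, make $p$ uniform, and set $B:=0$.

**Lemma 5.1.** *Suppose that a set $N$ of size $q$, with $1\le q\le mD^2$, meets each of the $j$ sets received. Then the prices sum to at most $36mq+30jq/D$.*

*Proof.* We first show that there is no restart once $q\le\sigma<2q$. For this value of $\sigma$, put
$$\Lambda=\log(em/\sigma)>0,\qquad \Phi=\sum_{u\in N}\log(mp(u)).$$
The potential $\Phi$ starts at $0$. By concavity, it never exceeds $q\log(m/q)\le\sigma\Lambda$.

At an update, let $g=\log\frac1{2\sigma p(W)}$, so that $g>2$. The term of an arm in $N\cap W$ rises by at least $g$. Every other term falls by at most $-\log(1-\frac1{2\sigma})\le1/\sigma$. Thus $\Phi$ rises by at least $g-1\ge g/2$, and the values of $g$ sum to at most $2\sigma\Lambda$.

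We claim that $c\le4mg/\Lambda$ at each update. This is clear if $g\ge\Lambda/4$. Otherwise, use $\sigma=me^{1-\Lambda}$ and $1/D\le\sqrt{m/q}\le e^{\Lambda/2}$ to get
$$c\le\frac{2\sigma e^g}{D}\le2em\,e^{-\Lambda/4}\le\frac{8m}{\Lambda}\le\frac{4mg}{\Lambda}.$$
Hence $B\le8\sigma m$ throughout, and no restart occurs.

It follows that $\sigma<2q$ at all times. The updates made under any one guess $\sigma$ have total price at most $9\sigma m$, and the guesses sum to less than $4q$. Since $p$ has full support, a set that causes no update has price at most $15\sigma/D\le30q/D$. ∎

*Remark 2.* Counting updates, as in a mistake bound, would lose a factor $\log m$. The proof avoids this because an expensive set forces a proportionally large gain in potential.

### 5.2. The Watch-and-Scan Algorithm

> **Algorithm 3: Watch-and-Scan**
>
> **Initialization:** any incumbent $y$, a Watch List $p_v$ for each arm $v$, and $Z=m$. In each block not occupied by a scan:
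> 1. Let $\rho=\min\{1,n\sqrt{Z/T}\}$. With probability $1-\rho$, play $y$ throughout the block.
> 2. Otherwise, draw $u$ from the equal mixture of $p_y$ and the uniform distribution, and run Duel$(y,u,1)$.
> 3. (Scan.) If $u$ wins, play each arm for one block to obtain estimates $\hat f$. Send $W=\{w:\hat f(w)\ge\hat f(y)+3D/4\}$ to the list of $y$, and add the reported price to $Z$. Set $y:=\arg\max\hat f$.

**Theorem 5.2 (Rare changes).** *Suppose that Assumptions 3.1 and 3.2 hold and that $m\ge d/D^2$. The regret of Watch-and-Scan satisfies*
$$L_T\le282\sqrt{TC}+O\big(k^2m^2D^{-2}\log T\big).$$

*Proof.* We may assume $T\ge nm$. Let $\bar Z$ be the final value of $Z$. A completed scan takes $nm$ rounds and adds at most $m$, so $\bar Z\le2T/n$ always. Call a block *safe* if it and the next $m$ blocks are complete and lie in one segment. At most $k(m+1)$ blocks are unsafe.

*Step 1: the total price.* Call a won duel together with its scan a *trial*. On $\mathcal E$, a trial that starts and finishes within one segment makes the incumbent optimal. No later duel inside that segment is then won. At most one further trial starts in the segment without finishing in it. So on $\mathcal E$ there are at most $2k$ scans, and $\bar Z\le3km$.

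Let $\mathcal F$ be the event that no duel occurs in an unsafe block. On $\mathcal E$ we always have $\rho\le n\sqrt{3km/T}$, so
$$\Pr(\mathcal E\setminus\mathcal F)\le k(m+1)\,n\sqrt{3km/T}.$$
On $\mathcal E\cap\mathcal F$ there are at most $k$ scans. Each is accurate and starts from a suboptimal incumbent. By (1), every set sent to the list of $v$ then contains a neighbor of $v$. Apply Lemma 5.1 to each list, with $N$ the set of neighbors. The degrees sum to less than $2m$, so
$$\bar Z\le m+\min\{mk,\;72m^2+30dk/D\}\le73C.$$
Combining the events $\mathcal E\cap\mathcal F$, $\mathcal E\setminus\mathcal F$ and $\mathcal E^c$ gives
$$\mathbb E\sqrt{T\bar Z}\le\sqrt{73TC}+3k^2m(m+1)n+1,\qquad n\,\mathbb E\bar Z\le3kmn+1.\tag{2}$$

*Step 2: prices pay for delays.* Unsafe blocks and scans contribute $O(kmn)$ to the regret. Fix any other block and condition on the past. By Lemma 4.1, its expected regret is at most $n\Delta(y)+\rho$. The terms $\rho$ sum to at most $\sqrt{T\bar Z}$.

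Suppose that $\Delta(y)>0$, so that $\Delta(y)\ge D$. Let
$$W'=\{u:f(u)\ge f(y)+D/2\},\qquad c'=\min\{m,\,1/(Dp_y(W'))\}.$$
The challenger may be the optimal arm drawn uniformly, or an arm of $W'$ drawn from $p_y$. By Lemma 4.1, a duel is therefore won with probability at least
$$\max\Big\{\frac{\Delta(y)}{4m},\,\frac{Dp_y(W')}8\Big\}\ge\frac{\Delta(y)}{8c'}.$$
Given a win, all estimates of the scan are within $D/8$ with probability at least $1/2$. In that case $W\subseteq W'$, and the price is at least $c'$. Let $c$ be the price triggered by this block, with $c=0$ if there is none. We have shown that
$$n\Delta(y)\le16\,\frac n\rho\,\mathbb E[c\mid\text{past}]\le16\big(n+\sqrt{T/Z}\big)\,\mathbb E[c\mid\text{past}].$$
Since $Z$ starts at $m$ and each price is at most $m$, the value of $Z$ before the $j$-th price $c_j$ is at least $c_1+\dots+c_j$. Hence $\sum c/\sqrt Z\le2\sqrt{\bar Z}$. Altogether,
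$$L_T\le33\,\mathbb E\sqrt{T\bar Z}+16n\,\mathbb E\bar Z+O(kmn),$$
and (2) completes the proof. ∎

*Remark 3.* The proof uses only (1) and the degrees. It applies to any hidden graph satisfying (1), with $m^2$ replaced in $C$ by $m$ times the number of edges.

## 6. Frequent Change-points

A scan is useless if segments are shorter than $m$. We now learn from individual duels, and we reach the optimal arm by a sequence of improvements. Walking along edges could take as many steps as the diameter, so we first show that the tree has a sparse system of shortcuts.

### 6.1. Shortcuts

Every tree has a *centroid*, a vertex whose removal leaves components of at most half its size. Remove a centroid of $\mathcal G$ and recurse in each component. Each arm lies in at most $h=\lfloor\log_2m\rfloor+1$ of the resulting nested pieces.

Let $N(v)$ consist of the neighbors of $v$ and the centroids of the pieces containing $v$. Then
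$$|N(v)|\le d+h,\qquad\sum_v|N(v)|\le3mh.$$
These sets are used only in the analysis.

**Lemma 6.1.** *Let $f$ satisfy Assumptions 3.1 and 3.2. Let $v_1,\dots,v_{j+1}$ be arms, of which the first $j$ are suboptimal, such that*
$$f(v_{i+1})>\max_{u\in N(v_i)}f(u)-D/4\quad\text{for all } i\le j.$$
*Then $j<2h$.*

*Proof.* By (1), each step increases $f$ by more than $3D/4$. Let $P_1\supset\dots\supset P_r$ be the pieces containing the optimal arm $x$, and let $z_1,\dots,z_r=x$ be their centroids. Then $r\le h$, and $P_{i+1}$ is the component of $x$ after deleting $z_1,\dots,z_i$.

Suppose that $j\ge2r$. We show by induction on $i\le r$ that $v_{2i+1}$ is strictly better than each of $z_1,\dots,z_i$. This is vacuous for $i=0$. If it holds for some $i<r$, the increasing path from $v_{2i+1}$ to $x$ avoids $z_1,\dots,z_i$. So $v_{2i+1}\in P_{i+1}$, and $z_{i+1}\in N(v_{2i+1})$. Therefore
$$f(v_{2i+3})>f(v_{2i+2})+3D/4>f(z_{i+1}),$$
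which completes the induction. At $i=r$ we obtain an arm better than $x$, a contradiction. ∎

The lemma does not require $v_{i+1}$ to belong to $N(v_i)$. The learner only has to match the best reward in this set, which it can do without identifying the set.

### 6.2. The Anchor-and-Climb Algorithm

Duels are grouped into *phases* of $s$ duels. During a phase, challengers come from the list of a fixed *anchor* $v$, while the incumbent keeps improving. This algorithm is given $d$. Its parameters are
$$b=\lceil4/D\rceil,\qquad s=48h(d+h),\qquad Q=18m^2h^2.$$

> **Algorithm 4: Anchor-and-Climb**
>
> **Initialization:** any $y=v$, and $Z=Q+s$. For each arm $v'$, set all weights $w_{v'}(u)$ to $1$; $p_{v'}$ denotes $w_{v'}$ normalized. In each block:
> 1. Let $\rho=\min\{1,n\sqrt{Z/(bT)}\}$. With probability $1-\rho$, play $y$ throughout the block.
> 2. Otherwise, toss a fair coin to draw $u$ either from $p_v$ or uniformly, and run Duel$(y,u,b)$.
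> 3. If $u$ wins, set $y:=u$ and $Z:=Z+s$. If this winner was drawn uniformly, also double $w_v(u)$.
> 4. After every $s$-th duel, set $v:=y$.

Let $X_i$ indicate that the challenger wins duel $i$, and let $J=\sum_iX_i$. Call a duel *open* if its block is clean and, when it starts, some $u\in N(v)$ has $f(u)\ge f(y)+D/4$. Let $A_i$ indicate that duel $i$ is open.

**Lemma 6.2.** *Let $\theta_1\ge\theta_2\ge\dots>0$, where $\theta_1$ is constant and $\theta_i$ is determined before the $i$-th challenger is drawn. Then*
$$\mathbb E\sum_i\theta_iA_i\le\theta_1Q+6(d+h)\,\mathbb E\sum_i\theta_iX_i.$$

*Proof.* Let $\Phi_i$ be the value of $\sum_{v'}\sum_{u\in N(v')}\log(mp_{v'}(u))$ after duel $i$. Then $\Phi_0=0$ and $\Phi_i\le3mh^2$.

Let $\mathbb E_i$ denote expectation given the past at the start of duel $i$. Let $\pi(u)$ be the probability that $u$ would win it, whether or not the block is clean. Doubling $w_v(u)$ multiplies the total weight of the list by $1+p_v(u)$. Hence
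$$\mathbb E_i[\Phi_i-\Phi_{i-1}]\ge\frac{\log2}{2m}\sum_{u\in N(v)}\pi(u)-\frac{d+h}{2m}\sum_up_v(u)\pi(u).$$
The first sum is at least $A_i/2$ by Lemma 4.1. The second is at most $2\mathbb E_iX_i$. Since $(\log2)/4\ge1/6$,
$$A_i\le6m\,\mathbb E_i[\Phi_i-\Phi_{i-1}]+6(d+h)\,\mathbb E_iX_i.$$
Multiply by $\theta_i$ and sum. Summation by parts gives $\sum_i\theta_i(\Phi_i-\Phi_{i-1})\le3mh^2\theta_1$, and the claim follows. ∎

**Lemma 6.3.** *The number of wins satisfies $\mathbb EJ\le8hQ/s+44h^2k$.*

*Proof.* Let $M$ be the number of phases containing a win.

*Step 1: each phase contains few wins.* Consider a clean duel. Let $\mu$ be the distribution of the challenger, and let $q=\mu\{f>f(y)\}$. Call an arm $u$ *halving* if $f(u)>f(y)$ and $\mu\{f>f(u)\}\le q/2$.

The halving arms form an upper level set of $f$ of mass at least $q/2$. Indeed, if some arm better than $y$ is not halving, then the halving arms are exactly those better than the best such arm, and their mass exceeds $q/2$. By part 2 of Lemma 4.1, a win by a halving arm is thus at least half as likely as a win by an arm better than $y$.

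Group the clean duels by phase and segment. At most $M+k$ groups contain a win. On $\mathcal E$, the mass $q$ never increases within a group, because the incumbent improves and doubling its weight lowers the probability of every other arm. A halving win requires $q\ge1/(2m)$ and at least halves $q$. Each group thus contains at most $h+1$ halving wins. Adding the duels that are not clean and the contribution of $\mathcal E^c$, we get
$$\mathbb EJ\le2(h+1)(\mathbb EM+k)+k+1\le4h\,\mathbb EM+6hk.\tag{3}$$

*Step 2: few phases contain wins.* Work on $\mathcal E$. At most $k$ phases are incomplete or fail to lie in one segment. Consider any other phase containing a win. Its anchor is suboptimal, and its incumbent never gets worse.

If its last duel is open, then all its $s$ duels are open. There are at most $\sum_iA_i/s$ such phases. Otherwise, it ends with $f(y)>\max_{N(v)}f-D/4$. Within one segment, the anchors of the phases of this second kind, followed by the final incumbent of the last one, satisfy Lemma 6.1. So there are fewer than $2h$ of them per segment. Accounting for $\mathcal E^c$,
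$$\mathbb EM\le\frac1s\,\mathbb E\sum_iA_i+4hk.$$

Insert this in (3) and apply Lemma 6.2 with $\theta_i=1$:
$$\mathbb EJ\le\frac{4hQ}s+\frac{24h(d+h)}s\,\mathbb EJ+22h^2k.$$
The coefficient of $\mathbb EJ$ on the right is $1/2$, and rearranging gives the claim. ∎

**Theorem 6.4 (Frequent changes).** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\Gamma=h^3\big(m^2+(d+h)k\big)$. For every $T$, the regret of Anchor-and-Climb satisfies*
$$L_T=O\Big(\sqrt{T\Gamma/D}+\Gamma D^{-2}\log T\Big).$$

*Proof.* The final value of $Z$ is $\bar Z=Q+s+sJ$, so Lemma 6.3 gives $\mathbb E\bar Z=O(\Gamma)$.

Blocks that are not clean cost at most $kn$. By Lemma 4.1, a clean block has conditional expected regret at most $n\mathbf 1\{\Delta(y)>0\}+b\rho$. The terms $b\rho$ sum to at most $\sqrt{bT\bar Z}$.

Let $Z_i$ be the value of $Z$ before duel $i$, and put $\theta_i=n+\sqrt{bT/Z_i}$. A block holds a duel with probability $\rho$, and $n/\rho\le\theta_i$ in the block of duel $i$. So the remaining regret is at most the expected sum of $\theta_i$ over clean duels with a suboptimal incumbent.

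If such a duel has $y=v$, it is open by (1). If $y\ne v$, a win occurred earlier in the same phase, and we charge the duel to that win. Each win is charged at most $s$ times, and $\theta_i$ is nonincreasing. By Lemma 6.2 and $6(d+h)\le s$, the expected sum is at most
$$\theta_1Q+2s\,\mathbb E\sum_i\theta_iX_i.$$
Now $\theta_1Q\le n\bar Z+\sqrt{bT\bar Z}$, and
$$s\sum_i\theta_iX_i=nsJ+\sqrt{bT}\sum_{j=1}^J\frac s{\sqrt{Q+sj}}\le n\bar Z+2\sqrt{bT\bar Z}.$$
By Jensen's inequality, $L_T\le kn+3n\,\mathbb E\bar Z+6\sqrt{bT\,\mathbb E\bar Z}$. ∎

*Remark 4.* Take $d=3$, $1/D$ polylogarithmic in $m$, $T=m^3$ and $k=m^{5/2}$. The average segment lasts $\sqrt m$ rounds, and the bound $\sqrt{mkT}$ exceeds $T$. Theorem 6.4 gives regret $\tilde O(T^{11/12})$.

## 7. Lower Bounds

We work in the following range of parameters.

**Assumption 7.1 (Many arms).** We have $d\ge3$, $T\ge k\ge3$, $m\ge d/D^2$, and $D(1+\log_{d-1}m)\le1/8$.

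The last condition is necessary up to a constant factor for the model to be nonempty, since every arm lies within distance $1/D$ of the optimal one. The conditions imply $D\le1/16$ and $m\ge768$.

**Lemma 7.1.** *Let $z$ be a random arm with $\Pr(z=w)\le1/4$ for all $w$. Let $f$ and $f^z$ take values in $[1/4,3/4]$, with $f^z(z)\ge f^z(w)+1/8$ for $w\ne z$. Put $I(w)=6\,\mathbb E(f^z(w)-f(w))^2$, and let $\Delta$ refer to $f$. Fix an algorithm, and consider sequences of $\tau$ rounds that equal $f$ except on at most one interval, where they equal some $f^z$.*

1. *If $I(w)\le\kappa\Delta(w)$ for all $w$, with $0<\kappa\le1$, then one such sequence gives regret $\Omega(\min\{\tau,\sqrt{\tau/\kappa}\})$.*
2. *If $I(w)\le\eta$ for all $w$, with $0<\eta\le1/8$, then one such sequence gives regret $\Omega(\min\{\tau,1/\eta\})$.*

*Proof.* Call a window of $l$ rounds *blind* if, under the constant sequence $f$, the sum of $\mathbb EI(x_t)$ over the window is at most $1/8$. Replace $f$ by $f^z$ on a blind window.

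Bernoulli distributions with means in $[1/4,3/4]$ have Kullback–Leibler divergence at most six times the squared difference of their means. By the chain rule, the divergence from the original law of the history to the new one is at most $1/8$ on average over $z$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. The expected fraction of the window spent on $z$ averages at most $1/4$ before the replacement, and hence at most $1/2$ after it. So some $z$ gives regret at least $l/16$.

For part 1, take $q=\lceil\sqrt{\kappa\tau}\rceil\le\tau$ disjoint windows, each of length $\lfloor\tau/q\rfloor\ge\frac14\min\{\tau,\sqrt{\tau/\kappa}\}$. Either the regret under $f$ is at least $q/(8\kappa)\ge\frac18\sqrt{\tau/\kappa}$, or some window has regret at most $1/(8\kappa)$ and is blind. For part 2, the first $\min\{\tau,\lfloor1/(8\eta)\rfloor\}$ rounds form a blind window. ∎

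**Theorem 7.2 (Lower bound).** *Under Assumption 7.1,*
$$L_T^*=\Omega\big(\min\{T,\;\sqrt{TC}+dk/D^2\}\big).$$
*If the learner is given the tree, the same bound holds with $dk/D$ in place of $C$.*

*Proof.* Let $\delta=d-1$. Take the complete $\delta$-ary tree of the largest depth $H$ that has at most $m$ vertices. Attach the remaining $r<\delta^{H+1}$ vertices as evenly as possible to the vertices of depth $H$. The resulting tree has maximal degree at most $d$, and $D(H+1)\le1/8$.

Descend from the root by choosing children uniformly. This walk visits a given internal vertex of depth $j$ with probability $\delta^{-j}$. It ends at a given leaf with probability at most $1/\max\{\delta^H,r/2\}\le4/m$, because $m\le2\delta^H+r$. In particular, there are at least $m/4$ leaves.

We use $K\le k/3$ epochs of $\lfloor T/K\rfloor$ rounds, prolonging the last function over any leftover rounds. The epochs are constructed in order. Once the earlier ones are fixed, the learner acts in the next as a randomized algorithm, to which Lemma 7.1 applies. Each epoch uses at most three segments.

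*The cost of watching known neighbors.* Let $f(w)=1/2-jD$ at internal vertices of depth $j$, and let $f=1/4$ at the leaves. Let $z$ be the end of the random descent. Obtain $f^z$ by raising $z$ to $3/4$ and each of its proper ancestors of depth $j$ to $1/2+jD$. Both functions drop by at least $D$ along every edge leading away from their peak. Under $f^z$, the arm $z$ leads by at least $1/8$.

An internal vertex of depth $j$ has $I(w)=24j^2D^2\delta^{-j}$ and $\Delta(w)=jD$. A leaf has $I(w)\le6/m$ and $\Delta(w)=1/4$. Since $m\ge d/D^2$, Lemma 7.1 applies with $\kappa=24D/\delta\le 1$ and with $\eta=54D^2/\delta\le 1/8$. Taking $K=\lfloor k/3\rfloor$ and the better of the two conclusions gives regret
$$\Omega\big(\min\{T,\;\sqrt{Tdk/D}+dk/D^2\}\big),\tag{4}$$
even when the tree is known.

*The cost of hidden edges.* Fix which arms occupy the internal vertices, but postpone assigning the other arms to the leaves. Take $K=\min\{\lfloor k/3\rfloor,\lfloor m/8\rfloor\}$.

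In each epoch, choose a vacant leaf position, and let $v$ be its parent. Let $f(w)=1/2-D\,\mathrm{dist}(w,v)$ for internal arms, and let $f=1/4$ for all other arms. Let $z$ be uniform among the unassigned arms, of which there are at least $m/8$. Obtain $f^z$ by raising $z$ to $3/4$.

An unassigned arm has $I(w)\le12/m$ and $\Delta(w)=1/4$, and $I$ vanishes elsewhere. So Lemma 7.1 applies with $\kappa=48/m$. If the sequence it provides uses $f^z$, assign $z$ to the chosen position. After the last epoch, assign the remaining arms arbitrarily.

Internal arms always have reward at least $1/2-2HD\ge1/4+2D$. Each raised arm is a leaf attached to the vertex $v$ of its epoch. Hence every function used satisfies Assumptions 3.1 and 3.2 on the final tree. The learner receives no tree as input, so postponing the assignment does not affect its behavior. Its regret is
$$\Omega\big(\min\{T,\;\sqrt{Tm\min\{k,m\}}\}\big).\tag{5}$$

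Finally, $m\min\{k,m\}+dk/D\ge C$, so the larger of (4) and (5) proves the theorem. ∎

**Corollary 7.3 (Minimax regret).** *Suppose that Assumption 7.1 holds.*

1. *If $T/\log^2T\ge(km/D)^4$, then $L_T^*=\Theta\big(\sqrt{T\min\{mk,\;m^2+dk/D\}}\big)$.*
2. *If $dk\ge m^2$, then $L_T^*=\tilde\Theta\big(\min\{T,\;\sqrt{Tdk/D}+dk/D^2\}\big)$, whether the tree is hidden or disclosed.*
3. *In all cases, $L_T^*$ is within a factor $\tilde O(1/D)$ of $\min\{T,\sqrt{TC}\}$.*

*Proof.* The lower bounds are Theorem 7.2. The upper bounds in parts 1 and 2 follow from Theorems 5.2 and 6.4, respectively, together with $L_T\le T$.

For part 3 with $k\ge m$, we have $m^2+dk\le2C$. Apply Theorem 6.4 and the inequality $\min\{T,\Gamma/D^2\}\le\sqrt{T\Gamma}/D$. For $k<m$, we have $C=mk$. Here we use the algorithm of Auer et al. (2019), which has regret $O(\sqrt{mkT\log T})$ on every $m$-armed problem with rewards in $[0,1]$ and at most $k$ segments. ∎

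## 8. Discussion

Change-points make it possible to benefit from unimodality without knowing the graph. For long horizons, the price of a hidden tree is at most an additive $O(m\sqrt T)$, up to constant factors, however many changes occur.

Three questions remain. For short horizons with $m<k<m^2/d$, our bounds differ by a factor of up to $\tilde O(1/D)$. Both algorithms need $D$, and the second also needs $d$, so a fully adaptive version is open. Finally, Remark 3 gives an upper bound for general hidden graphs in terms of the number of edges, but we have proved a matching lower bound only for trees.
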